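# Transformed Density Rejection without Starting Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract** Transformed density rejection asks its user where, at least roughly, the inflection points of the transformed density lie. We determine when a count is enough. Let $f$ be a positive unnormalized density on a compact interval, and let $m\ge2$. Suppose we know only that $\log f$ has $m-1$ continuous derivatives and that its $m$th derivative changes sign at most $k$ times. An exact black-box generator for this class exists if and only if $k<m$. The largest and smallest of $m+1$ interpolation polynomials then give a hat and a squeeze, wherever the sign changes are. For $k\ge m$ we characterize the individual densities that can still be sampled. For $k<m$ our algorithm reaches a hat-to-squeeze ratio of $1+\varepsilon$ with $m^{O(1)}\varepsilon^{-1/m}\log\Lambda$ evaluations, and it uses derivatives only at the two end points. Here $\Lambda$ measures the slope of $\log f$ and those derivatives, and it need not be known. For fixed $m$ and small $\varepsilon$ this cost has the optimal order in both $\varepsilon$ and $\Lambda$.

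**Keywords** Nonuniform random variate generation · transformed density rejection · inflection points · divided differences · lower bounds

**Mathematics Subject Classification** 65C05 · 65C10 · 41A05

## 1 Introduction

An acceptance-rejection generator for a density $f$ rests on a hat function $h\ge f$, and usually also on a squeeze $s\le f$. It draws a point uniformly below $h$ and keeps its abscissa if the point lies below $f$. The density is evaluated only when the point falls between $s$ and $h$. The quality of the pair is therefore measured by $\rho=\int h/\int s$. An automatic generator has to build $h$ and $s$ from finitely many evaluations, so it must be told something about the shape of $f$.

For Devroye (1984) and Gilks and Wild (1992) this information is log-concavity. Gilks (1992) showed that values of $f$ then suffice, and Hörmann (1995) replaced the logarithm by other transformations. Evans and Swartz (1998, 2000) allowed inflection points, and also used polynomial envelopes based on higher derivatives. They require the points where the relevant derivative changes sign. Other methods ask for a decomposition into a concave and a convex part (Görür and Teh 2011) or for a Hölder constant (Achdou et al 2018). The treatment of multimodal densities suggested by Devroye (2026) needs the positions of all local extrema. Chewi et al (2021) determined the cost of constructing a hat for several classes of monotone and unimodal discrete distributions.

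The closest work is that of Botts, Hörmann and Leydold (2013), which follows Botts (2010). They proved that on an interval with at most one inflection point, a hat and a squeeze can be chosen among the two end tangents and the secant. Their user must still supply starting intervals that separate the inflection points. A later version of their software makes the second derivative optional (Leydold et al 2023). They list the choice of the starting intervals as a topic for future research, and they point out that their way of finding them presumes a correct count of the inflection points.

In this paper the user supplies no locations, only two integers: an order $m\ge2$ and an upper bound $k$ on the number of sign changes of the $m$th derivative of $\log f$. For positive densities on a compact interval with $\log f\in C^{m-1}$ we prove the following.

1. If $k<m$, then $m+1$ interpolation polynomials enclose $\log f$ (Theorem 1). For $m=2$ they are the two tangents and the secant. For larger $m$ the density may have many modes and inflection points, arbitrarily close together. If $k\ge m$, no generator of any kind is exact on the whole class (Corollary 1).
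2. For arbitrary $k$, a given density can be sampled if and only if $k$ exceeds the true count by less than an explicit number $\gamma\in\{m-1,m,m+1\}$. Otherwise every generator that is sound for the class runs forever on it (Theorem 2). In particular, a bound on the number of inflection points that is too large by at most one replaces the starting intervals.
3. If $k<m$, the ratio $\rho\le1+\varepsilon$ costs at most $m^{O(1)}\varepsilon^{-1/m}\log\Lambda$ evaluations, with $\Lambda$ as in (5) below (Theorem 3). For fixed $m$ and small $\varepsilon$, no construction of a hat and squeeze has a better worst-case order (Theorem 4).

Section 2 develops the method and contains the proofs. Section 3 states the algorithm, and Section 4 treats families for which the count is known in advance. Throughout we assume exact real arithmetic.

## 2 The Proposed Method

Section 2.1 states the conditions, and Section 2.2 constructs the hat and squeeze on one interval. Section 2.3 decides when starting intervals can be found automatically. Section 2.4 refines them, and Section 2.5 gives the lower bound on the cost.

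### 2.1 Conditions

We scale the domain to $[0,1]$. We write $g=\log f$ and $Z=\int_0^1f$. The constant $Z$ is unknown.

**Condition 1** The density is positive on $[0,1]$, and $g\in C^{m-1}[0,1]$, where $m\ge2$.

**Condition 2** The domain can be split into at most $k+1$ intervals on each of which $\varphi=g^{(m-1)}$ is monotone.

Let $\mathcal F(m,k)$ be the class of these $g$. We call the break points in Condition 2 *turning points*. They are unknown. If $g\in C^m$, Condition 2 says that $g^{(m)}$ has at most $k$ sign changes. For $m=2$ it allows $k$ inflection points.

A *word* is a finite sequence of signs, and $S(\cdot)$ denotes its number of sign changes. To *reduce* a word is to merge equal neighbours.

Split an interval $J$ into pieces on which $\varphi$ is monotone. Write $+$ for a piece on which $\varphi$ rises, $-$ for one on which it falls, and nothing for one on which it is constant. The reduced word $W(J)$ does not depend on the splitting, and Condition 2 reads $S(W[0,1])\le k$. Deleting letters cannot increase $S$. Hence, for non-overlapping intervals $J_1,\dots,J_p$ listed from left to right,

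$$S\big(W(J_1)\cdots W(J_p)\big)\le k.\tag{1}$$

Our results depend on one particular word,

$$A=+-+\cdots\qquad(m+1\text{ letters}).$$

It is the sign pattern of the $m$th derivative of a B-spline of degree $m$, and thus the pattern of a single spike.

### 2.2 Constructing the hat and squeeze functions

Divided differences and interpolation at repeated nodes are understood in the sense of Hermite. We use the Hermite–Genocchi formula (see de Boor 2005):

$$g[y_1,\dots,y_m]=\frac1{(m-1)!}\,\mathrm E\,\varphi(T_1y_1+\dots+T_my_m),\tag{2}$$

where $(T_1,\dots,T_m)$ is uniform on the probability simplex.

The next lemma is a form of the classical variation diminishing property (Popoviciu 1944; Karlin 1968). We prove it by node insertion, in the manner of Lane and Riesenfeld (1983).

**Lemma 1** *Let $g\in\mathcal F(m,k)$, and let $z_0\le\dots\le z_r$ be nodes, none repeated more than $m$ times. Put $D_i=g[z_i,\dots,z_{i+m}]$. Then the reduced word of the signs of the nonzero $D_i$ is a subsequence of $W[z_0,z_r]$.*

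*Proof* Insert a node $t$, keeping all multiplicities at most $m$, and call the new differences $D'_i$. If $z_i<t<z_{i+m}$, the recursion for divided differences gives

$$(z_{i+m}-z_i)D_i=(t-z_i)D_i'+(z_{i+m}-t)D'_{i+1}.$$

Otherwise $D_i$ equals $D'_i$ or $D'_{i+1}$. Each nonzero $D_i$ thus shares its sign with $D'_i$ or $D'_{i+1}$. Consequently every alternating subsequence of the old signs occurs among the new signs.

Insert each turning point in $(z_0,z_r)$ until it has multiplicity $m$. Any $m+1$ consecutive nodes then lie in a single interval on which $\varphi$ is monotone. By (2), their divided difference is nonnegative if $\varphi$ is nondecreasing there, and nonpositive if $\varphi$ is nonincreasing. So the claim holds for the enlarged set of nodes, and hence for the original one. □

**Theorem 1** *Let $g\in\mathcal F(m,k)$ and $z_1\le\dots\le z_m<z_{m+1}\le\dots\le z_{2m}$. For $j=0,\dots,m$ let $P_j$ be the polynomial of degree less than $m$ that interpolates $g$ at $z_{j+1},\dots,z_{j+m}$.*

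*(a) If $A$ is not a subsequence of $W[z_1,z_{2m}]$, then $g\le\max_jP_j$ on $[z_m,z_{m+1}]$. If $-A$ is not a subsequence, then $g\ge\min_jP_j$ there. In particular, if $k<m$, then*

$$\min_jP_j(x)\le g(x)\le\max_jP_j(x),\qquad z_m\le x\le z_{m+1}.\tag{3}$$

*(b) Let $z_1=\dots=z_m=0$ and $z_{m+1}=\dots=z_{2m}=1$, and prescribe the derivatives of orders $0,\dots,m-1$ at both points. For each $x\in(0,1)$, the bounds in (3) are the infimum and supremum of $g(x)$ over all $g\in\mathcal F(m,m-1)$ with these data.*

*Proof* (a) For $z_m<x<z_{m+1}$ the interpolation error is

$$g(x)-P_j(x)=D_j\prod_{i=j+1}^{j+m}(x-z_i),\qquad D_j=g[z_{j+1},\dots,z_{j+m},x].\tag{4}$$

Exactly $j$ factors of the product are negative. Moreover, $D_0,\dots,D_m$ are the consecutive differences of the node sequence $z_1,\dots,z_m,x,z_{m+1},\dots,z_{2m}$. If $g(x)>P_j(x)$ for all $j$, their signs spell $A$. Lemma 1 then makes $A$ a subsequence of $W[z_1,z_{2m}]$.

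The end points follow by continuity, and the lower bound follows by passing to $-g$. Since $S(\pm A)=m$, both words are excluded when $k<m$.

(b) Fix $j$. For small $\zeta>0$ consider

$$g_\zeta(x)=P(x)+\sum_{l=1}^{j}c_l\,(l\zeta-x)_+^m+\sum_{l=1}^{m-j}c'_l\,(x-1+l\zeta)_+^m,\qquad\deg P<m.$$

Its $m$th derivative is a step function with at most $m$ nonzero steps. Hence $g_\zeta\in\mathcal F(m,m-1)$.

The $i$th derivative of the first sum at $0$ is a nonzero constant times $\zeta^{m-i}\sum_lc_l\,l^{m-i}$. Given $P$, we can therefore match the data of orders $m-j,\dots,m-1$ at $0$ by solving a Vandermonde system. The resulting $c_l$ are affine functions of $P$ with coefficients $O(\zeta^{-j})$. The first sum then contributes to each derivative of order less than $m-j$ an affine function of $P$ with coefficients $O(\zeta)$. In the same way the $c'_l$ match the orders $j,\dots,m-1$ at $1$.

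The remaining $m$ conditions on $P$ are an $O(\zeta)$ perturbation of the nonsingular linear system that defines $P_j$. They can be solved for small $\zeta$, and $g_\zeta(x)\to P_j(x)$ as $\zeta\to0$. Together with (a), this proves the claim. □

For $k=0$, bounds by interpolation polynomials are a classical property of higher-order convex functions (Bullen 1971). Families of adjacent interpolants also appear in the ENO schemes of Harten et al (1987). Theorem 1 shows that such a family tolerates $m-1$ sign changes at unknown positions.

### 2.3 Starting Intervals

A *cell* is a dyadic interval $I=[i\ell,(i+1)\ell]\subset[0,1]$ with $\ell=2^{-q}$. Its nodes are

$$z_r=(i-m+r)\ell,\qquad r=1,\dots,2m,$$

where nodes below $0$ are moved to $0$ and nodes above $1$ are moved to $1$. They determine the polynomials $P_0,\dots,P_m$ of the cell. Derivatives of $g$ thus enter only at $0$ and $1$. We put $I^*=[z_1,z_{2m}]$.

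Consider the grid of all cells of length $\ell$, and form the divided differences of all runs of $m+1$ consecutive grid points. Let $U_I$ be the word of signs of the nonzero differences whose points lie in $[0,z_1]$. Define $V_I$ likewise with $[z_{2m},1]$. The grid passes the *hat test* if

$$S(U_I\,A\,V_I)>k\quad\text{for each of its cells }I.$$

It passes the *squeeze test* if the same holds with $-A$ in place of $A$. If $k<m$, the grid with one cell already passes both tests.

Suppose the hat test is passed. Then $A$ is not a subsequence of any $W(I^*)$, since otherwise Lemma 1 would contradict (1). Hence $\exp(\max_jP_j)$ is a hat on every cell of the grid. The same is true on every smaller cell $I'\subset I$, with its own polynomials, because $I'^*\subset I^*$. The squeeze test certifies the squeeze $\exp(\min_jP_j)$ in the same way.

We compare this test with arbitrary generators. A *generator* is a randomized algorithm that evaluates $g,\dots,g^{(m-1)}$ at adaptively chosen points and may halt with an output $X$. It is *sound* for $\mathcal F(m,k)$ if

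$$\Pr(\text{it halts and }X\in E)\le\frac1Z\int_Ef$$

for every member of the class and every Borel set $E$. A sound generator may fail to halt, but it is exact on every density on which it halts almost surely. One sound generator halves $\ell$ until the hat test is passed and then runs acceptance-rejection.

**Theorem 2** *Let $g\in\mathcal F(m,k)$, $W=W[0,1]$ and $k_0=S(W)$. Put*

$$\gamma=\begin{cases}m-1,&\text{if $m$ is odd and $W$ contains ${+}{-}$},\\ m+1,&\text{if $m$ is even and $W$ is the single letter $-$},\\ m,&\text{otherwise.}\end{cases}$$

*(a) If $k<k_0+\gamma$, every sufficiently fine grid passes the hat test. If, moreover, $[0,1]$ splits into $k_0+1$ intervals of length at least $\delta$ on which $\varphi$ is strictly monotone, then $\ell\le\delta/(10m)$ suffices.*

*(b) If $k\ge k_0+\gamma$, every generator that is sound for $\mathcal F(m,k)$ halts on $g$ with probability zero.*

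*Proof* Call $(U,V)$ a *cut* of $W$ if $U$ is a prefix, $V$ is a suffix, and together they cover $W$ with an overlap of at most one letter. Either word may be empty. The cuts are exactly the pairs $(W[0,y],W[y,1])$ with $0\le y\le1$. We first show that the minimum of $S(UAV)$ over all cuts is $k_0+\gamma$.

If $U$ and $V$ are nonempty, the excess $S(UAV)-k_0-m$ depends only on the last letter of $U$ and the first letter of $V$:

| | $(+,+)$ | $(+,-)$ | $(-,+)$ | $(-,-)$ |
|---|---|---|---|---|
| $m$ even | 0 | 0 | 0 | 2 |
| $m$ odd | 1 | −1 | 1 | 1 |

If only $U$ is nonempty, the excess is $0$ when $W$ ends with $+$, and $1$ otherwise. If only $V$ is nonempty, it is $0$ when $W$ begins with the last letter of $A$, and $1$ otherwise. If $W$ is empty, it is $0$. Taking the minimum gives the stated $\gamma$.

(a) If $W$ is empty, then $k<m$ and every grid passes. Otherwise split $[0,1]$ into $k_0+1$ pieces corresponding to the letters of $W$. In the interior of each piece choose two disjoint closed intervals on which $\varphi$ is not constant. We call them markers.

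On every sufficiently fine grid, each marker contains $m+1$ consecutive grid points with a nonzero difference. Indeed, otherwise $g$ would agree with a polynomial of degree less than $m$ at the points of arbitrarily fine grids in the marker. The grids are nested, so this would always be the same polynomial, and $\varphi$ would be constant on the marker. By (2), the nonzero difference has the sign of the piece.

For small $\ell$, each $I^*$ meets at most one marker. The letters with a marker to the left of $I^*$ and those with a marker to the right then form a cut $(U,V)$. These words are subsequences of $U_I$ and $V_I$. Hence $S(U_IAV_I)\ge k_0+\gamma>k$.

In the strictly monotone case take the second and fourth fifth of each piece as markers. If $\ell\le\delta/(10m)$, each marker contains at least $m+1$ grid points, and all its differences are nonzero by (2). Also $|I^*|<\delta/5$, so $I^*$ meets at most one marker.

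(b) Choose $y$ with $S(W[0,y]\,A\,W[y,1])\le k$. Let $J_\zeta=(y,y+\zeta)$ if $y<1$, and $J_\zeta=(1-\zeta,1)$ if $y=1$. Let $H$ be a polynomial that matches $g,\dots,g^{(m-1)}$ at both ends of $J_\zeta$. Let $\beta$ be the B-spline of degree $m$ whose $m+2$ equidistant knots span $J_\zeta$. It belongs to $C^{m-1}$ and is positive on $J_\zeta$, and $\beta^{(m)}$ is a step function with signs $A$.

Put $g_\zeta=H+\lambda\beta$ on $J_\zeta$ and $g_\zeta=g$ elsewhere. For large $\lambda$ the word of $g_\zeta$ on $J_\zeta$ is $A$, so $g_\zeta\in\mathcal F(m,k)$. Increase $\lambda$ until $J_\zeta$ has probability at least $1-\zeta$ under the density proportional to $e^{g_\zeta}$.

Run the generator on $g$. Let $E_\zeta$ be the event that it halts and that neither its output nor any evaluation point lies in $J_\zeta$. On $E_\zeta$ the run on $g_\zeta$ with the same random numbers is identical. Soundness for $g_\zeta$ gives $\Pr(E_\zeta)\le\zeta$. As $\zeta\downarrow0$ the intervals $J_\zeta$ decrease to the empty set, so $E_\zeta$ increases to the event of halting. That event therefore has probability zero. □

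The hat test thus succeeds on every density that any sound generator can handle.

**Corollary 1** *There is a generator that halts almost surely and is exact on every member of $\mathcal F(m,k)$ if and only if $k<m$.*

*Proof* For $k<m$ use (3). For $k\ge m$ apply Theorem 2(b) to $g(x)=x^m$, which has $k_0=0$ and $\gamma=m$. □

*Remark 1* The squeeze test is the hat test for $-g$. Both tests are therefore passed on fine grids if $k-k_0\le m-2$, or if $m$ is even and $k-k_0\le m-1$. For $m=2$, the bound on the number of inflection points may be too large by one. An excess of two already prevents sampling, unless $g$ is concave and not linear.

*Remark 2* A cost of order $1/\delta$ cannot be avoided in general. Let $k=m$ be even and $\delta$ small. Choose $p$ disjoint intervals of length $(m+1)\delta$ in $[\delta,1-\delta]$, with $p$ of order $1/(m\delta)$. On one of them add to $x^m$ a multiple of the B-spline, large enough to create $m$ sign changes. The count is then exact, and all pieces have length at least $\delta$. A sound generator almost surely never halts on $x^m$, so it cannot halt before it has evaluated inside the altered interval. Averaged over the $p$ choices, this takes at least $p/2$ evaluations.

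### 2.4 Partitioning the domain of $f$

Suppose that a grid with $n_0$ cells has passed both tests. For a polynomial $p$ of degree less than $m$, let $\|p\|_I$ be the sum of the absolute values of its Chebyshev coefficients on $I$. Then

$$\max_I|p|\le\|p\|_I\le2m\max_I|p|.$$

Let $I$ be a cell of length $\ell$, and let $g_I$ be the value of $g$ at its left end. Define

$$v(I)=\max_j\|P_j-g_I\|_I,\qquad d(I)=\max_{i,j}\|P_i-P_j\|_I,$$

$$a(I)=\ell\,e^{g_I+v(I)},\qquad b(I)=\ell\,e^{g_I-v(I)},\qquad\omega(I)=a(I)\min\{1,\ d(I)+v(I)^m\}.$$

On $I$ we take $h=\exp(\max_jP_j)$ and $s=\exp(\min_jP_j)$. Then

$$b(I)\le\int_Is\le\int_Ih\le a(I),\qquad\int_I(h-s)\le\omega(I),\qquad a(I)\le e^2b(I)+\omega(I).$$

The second relation uses $1-e^{-t}\le\min\{1,t\}$. For the third, distinguish $v(I)\le1$ from $v(I)>1$.

We refine the partition deterministically, in the spirit of Leydold et al (2002). While $\sum\omega(I)>\varepsilon\sum b(I)$, we bisect a cell with the largest weight $\omega(I)$.

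For the analysis, let $\Lambda\ge e$ be any number with

$$|g'|\le\Lambda\ \text{ on }[0,1],\qquad|g^{(j)}(0)|,\ |g^{(j)}(1)|\le\Lambda^j\quad(1\le j<m),\tag{5}$$

and put $L=\log\Lambda$. In this subsection $X\lesssim Y$ means $X\le C(m+k)^CY$ for an absolute constant $C$. As usual in adaptive approximation (Birman and Solomjak 1967), we count the cells whose weight exceeds a threshold. Here the count has to be obtained without any assumed bound on higher derivatives in the interior.

**Lemma 2** *Let $g\in\mathcal F(m,k)$ satisfy (5). Let $\alpha\ge1$ and $\eta=\alpha^{-(m+1)}/L$. Then the number of cells, of all lengths together, with $\omega(I)>\eta Z$ is $\lesssim\alpha L$.*

*Proof* Call these cells heavy. Note that $\log(1/\eta)\lesssim\alpha L$. Let $M=\max g$. Since $g\ge M-1/2$ on an interval of length $1/(2\Lambda)$,

$$e^M/(4\Lambda)\le Z\le e^M.\tag{6}$$

A function with $r$ monotone pieces has at most $r$ sign changes, so its antiderivative has at most $r+1$ monotone pieces. Hence $g$ has at most $k+m$ monotone pieces, and $|g'|$ has at most $2(k+m)$. The *special points* are $0$, $1$, the turning points of $\varphi$, and the break points of the monotone pieces of $|g'|$. A cell of length $\ell$ is *regular* if no special point is within distance $4m\ell$ of it. Any point is within this distance of at most $9m$ cells of length $\ell$.

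*Step 1: Cells that are not regular.* Suppose $\Lambda\ell\le1$, and rescale the cell to length one. Its nodes become integers. By (5), the interpolation data of $g-g_I$ are bounded by $2m\Lambda\ell$. Their divided differences of order $i<m$ are then bounded by $2^i\cdot2m\Lambda\ell$, and Newton's formula gives

$$v(I)\le(4m)^{m+2}\Lambda\ell.$$

If $\ell\le\eta/((4m)^{m+2}\Lambda)$, it follows from (6) that $\omega(I)\le\ell e^{M+1}\le\eta Z$. So heavy cells have only $\lesssim L+\log(1/\eta)$ different lengths. For each length, the number of cells that are not regular is $\lesssim1$. Thus $\lesssim\alpha L$ heavy cells are not regular.

*Step 2: Estimates for regular cells.* Let $I$ be regular, and put $\Delta(I)=|\varphi(z_{2m})-\varphi(z_1)|$. By (2), the difference $D_j$ in (4) satisfies

$$|D_j|\le\frac{\Delta(I)}{(m-1)!\,\sigma},$$

where $\sigma$ is the distance between its extreme nodes. In modulus, the largest factor of the product in (4) is at most $\sigma$, and the other factors multiply to at most $(m-1)!\,\ell^{m-1}$. Hence

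$$\max_I|g-P_j|\le\ell^{m-1}\Delta(I),\qquad d(I)\le4m\,\ell^{m-1}\Delta(I).\tag{7}$$

Write $\operatorname{osc}J$ for the oscillation of $g$ on $J$. If $\varphi$ is monotone on $[x-r,x+r]$, then

$$|\varphi(x)|\le(2m/r)^{m-1}\operatorname{osc}[x-r,x+r].\tag{8}$$

To see this, note that on one half of the interval $\varphi$ keeps its sign and has modulus at least $|\varphi(x)|$. A forward difference of $g$ of order $m-1$ and step $r/m$ in that half has modulus at least $(r/m)^{m-1}|\varphi(x)|$. Its modulus is also at most $2^{m-1}$ times the oscillation.

Let $I^{**}$ be $I$ enlarged by $3m\ell$ on each side. Applying (8) with $r=2m\ell$ at $z_1$ and $z_{2m}$ gives $\ell^{m-1}\Delta(I)\le2\operatorname{osc}I^{**}$. With (7) we obtain

$$v(I)\le6m\operatorname{osc}I^{**}.\tag{9}$$

*Step 3: Steep cells.* Put

$$\theta=\log(\eta Z),\qquad G=1+(\theta-g)_+,\qquad c=1/(200m^2).$$

Call a regular cell *steep* if $\ell|g'(x)|>cG(x)$ for some $x\in I^{**}$. Move from such an $x$ a distance of up to $\ell$, in a direction in which $|g'|$ does not decrease. Every point $y$ reached satisfies

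$$G(y)\le G(x)+\ell|g'(y)|\le2\ell|g'(y)|/c.$$

So within distance $4m\ell$ of a steep cell there is an interval of length $\ell$ on which $|g'|/G\ge c/(2\ell)$. The number of steep cells of length $\ell$ is therefore at most

$$\frac{9m}{\ell}\,\operatorname{meas}\big\{|g'|/G\ge c/(2\ell)\big\}.$$

The sum over dyadic $\ell$ is at most $(36m/c)\int_0^1|g'|/G$.

The values of $g$ lie in $[M-\Lambda,M]$, and $0\le M-\theta\le\log(4\Lambda/\eta)$ by (6). Substituting $t=g(x)$ on each monotone piece gives

$$\int_0^1\frac{|g'|}{G}\le(k+m)\big(M-\theta+\log(1+\Lambda)\big).$$

Hence there are $\lesssim\alpha L$ steep cells.

*Step 4: The remaining cells lie in level bands.* Let $I$ be heavy, regular and not steep, with left end $x_0$. Since $|I^{**}|\le7m\ell$,

$$\operatorname{osc}I^{**}\le7mc\,\big(G(x_0)+\operatorname{osc}I^{**}\big).$$

Thus $\operatorname{osc}I^{**}\le14mc\,G(x_0)$, and (9) gives $v(I)\le G(x_0)/2$. As $I$ is heavy and $\ell\le1$, we have $g(x_0)+v(I)>\theta$. This forces $G(x_0)<2$, so $v(I)\le1$ and $\operatorname{osc}I^{**}\le1$.

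With $t=\lfloor g(x_0)\rfloor$ we get $I^{**}\subset B_t=\{x:|g(x)-t|\le2\}$ and

$$\min\{1,\ d(I)+v(I)^m\}>\tau:=\eta Ze^{-t-2}/\ell.$$

In particular $\tau<1$, and either $v(I)^m>\tau/2$ or $d(I)>\tau/2$.

*Step 5: One band and one length.* Fix $t$ and $\ell$. We show that the number of cells from Step 4 is $\lesssim\tau^{-1/m}$.

The variation of $g$ on $B_t$ is at most $4(k+m)$, and each point lies in at most $9m$ of the sets $I^{**}$. By (9), only $\lesssim\tau^{-1/m}$ of the cells have $v(I)^m>\tau/2$.

The turning points split $B_t$ into at most $2k+m$ intervals $J$, and each $I^{**}$ lies in one of them. Put $r=2m\ell\tau^{-1/m}$. For only $\lesssim\tau^{-1/m}$ cells does $I^*$ come within distance $r$ of an end of $J$. On the rest of $J$, (8) gives

$$\ell^{m-1}|\varphi|\le4\tau^{1-1/m}.$$

Now $\varphi$ is monotone on $J$, and each point lies in at most $2m$ of the sets $I^*$. So (7) yields $\sum d(I)\lesssim\tau^{1-1/m}$ over the other cells in $J$. Only $\lesssim\tau^{-1/m}$ of them can have $d(I)>\tau/2$.

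*Step 6: Summation.* Put $p_t=|B_t|e^t/Z$ and $\xi=|B_t|/\ell$, so that $\tau=e^{-2}\eta\xi/p_t$. At most $\xi$ cells of length $\ell$ fit into $B_t$. The count for given $t$ and $\ell$ is therefore

$$\lesssim\min\big\{\xi,\ (p_t/(\eta\xi))^{1/m}\big\}.$$

As $\ell$ varies, $\xi$ runs through a geometric progression with ratio $2$. The sum over $\ell$ is thus $\lesssim(p_t/\eta)^{1/(m+1)}$.

We have $\sum_tp_t\le5e^2$ and $p_t\le e^t/Z$. By (6) there are $\lesssim L$ integers $t$ with $\log Z<t\le M$. Hölder's inequality for these, and a geometric series for $t\le\log Z$, give

$$\sum_{t\le M}(p_t/\eta)^{1/(m+1)}\lesssim L^{m/(m+1)}\eta^{-1/(m+1)}=\alpha L.$$

Together with Steps 1 and 3, this accounts for all heavy cells. □

**Theorem 3** *Let $g\in\mathcal F(m,k)$ satisfy (5), and let $0<\varepsilon\le1$. Start the refinement from a grid with $n_0$ cells that passes both tests; for $k<m$ we can take $n_0=1$. Then it stops with $\rho\le1+\varepsilon$ and $\sum a(I)\le9Z$ after at most*

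$$C(m+k)^C\big(n_0+\varepsilon^{-1/m}\log\Lambda\big)$$

*evaluations of $g$, where $C$ is an absolute constant.*

*Proof* At termination $\int(h-s)\le\sum\omega\le\varepsilon\sum b\le\varepsilon\int s$. Also $\sum a\le(e^2+\varepsilon)\sum b\le9Z$.

The rule stops as soon as $\sum\omega\le\varepsilon Z/9$. Indeed, $Z\le\sum a\le e^2\sum b+Z/9$ then implies $\sum b\ge Z/9$.

Write the bound of Lemma 2 as $K\alpha L$ with $1\le K\lesssim1$, and choose

$$\alpha=\max\big\{n_0/L,\ (18K/\varepsilon)^{1/m}\big\}.$$

While the partition contains a heavy cell, the cell being bisected is heavy. No cell is bisected twice. After at most $K\alpha L$ bisections, therefore, the rule has stopped or no heavy cell is left. In the second case

$$\sum\omega\le(n_0+K\alpha L)\,\eta Z\le2K\alpha^{-m}Z\le\varepsilon Z/9,$$

and it stops as well. Each cell needs at most $2m$ values of $g$, and the bound follows. □

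### 2.5 A Lower Bound for the Setup

**Theorem 4** *For each $m\ge2$ there are $c_m,\varepsilon_m>0$ with the following property. Let $\Lambda\ge e$ and $0<\varepsilon\le\varepsilon_m$. The function $g(x)=-\log(x+m/\Lambda)$ belongs to $\mathcal F(m,0)$ and satisfies (5). Suppose $g,\dots,g^{(m-1)}$ are evaluated at $n$ points. Let $h$ and $s$ be a hat and a squeeze for every member of $\mathcal F(m,0)$ that satisfies (5) and agrees with these evaluations. If $\rho\le1+\varepsilon$, then*

$$n\ge c_m\,\varepsilon^{-1/m}\log\Lambda.$$

*Proof* Put $\mu=m/\Lambda$. We have $|g^{(j)}(x)|=(j-1)!\,(x+\mu)^{-j}$ for $j\ge1$. This gives the first assertion, and also $|g'|\le\Lambda/2$.

In the variable $\log(x+\mu)$ the domain has length $\log(1+\Lambda/m)$, which equals $Z$. Divide it into $N=2n+\lceil Z\rceil$ equal parts of length $\lambda=Z/N\le1$. At least $N/2$ parts have no evaluation point in their interior.

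Let $J$ be such a part, viewed on the $x$-axis, with left end $x_J$. Put $\xi=x_J+\mu$. Then $|J|\ge\lambda\xi$, and on $J$ we have $f\ge1/(e\xi)$ and $|g^{(m)}|\ge(e\xi)^{-m}$. Fix a smooth function $\psi\ge0$, not identically zero, with compact support in $(0,1)$. On each such $J$ add to $g$ the term

$$c\,\lambda^m\,\psi\big((x-x_J)/|J|\big).$$

If $c>0$ is small enough, depending only on $m$, this preserves (5) and the sign of $g^{(m)}$. It changes none of the evaluations.

The new density $f_1$ satisfies $\int f_1-Z\ge c'N\lambda^{m+1}=c'\lambda^mZ$, where $c'>0$ depends only on $m$. Since $h\ge f_1$ and $s\le f$, we get $\varepsilon\ge c'\lambda^m$. In other words,

$$2n+\lceil Z\rceil\ge(c'/\varepsilon)^{1/m}Z.$$

The ratio $Z/\log\Lambda$ is bounded below by a positive constant that depends only on $m$. For small $\varepsilon$ the term $\lceil Z\rceil$ is thus at most half of the right-hand side, and the claim follows. □

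## 3 The Algorithm

Table 1 collects the steps. Candidates are drawn from constant upper bounds, so the exponential of a polynomial never has to be integrated or inverted.

**Table 1** Algorithm `Count-log`

**Input:** Integers $m$ and $k$; a log-density $g\in\mathcal F(m,k)$; its derivatives up to order $m-1$ at $0$ and $1$; a tolerance $\varepsilon\in(0,1]$.
**Output:** A random variate with density proportional to $e^g$.

▷ Setup: starting intervals

1. Set $n_0\leftarrow1$.
2. While the grid with $n_0$ cells fails the hat test or the squeeze test, double $n_0$.

▷ Setup: refinement

3. Compute $P_0,\dots,P_m$, $v$, $a$, $b$ and $\omega$ for every cell.
4. While $\sum\omega>\varepsilon\sum b$, bisect a cell with the largest $\omega$ and compute these quantities for its halves.

▷ Generation

5. Choose a cell $I$ with probability proportional to $a(I)$.
6. Generate $X$ uniformly on $I$ and $U$ uniformly on $(0,1)$. Set $Y\leftarrow g_I+v(I)+\log U$.
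7. If $Y\le\min_jP_j(X)$, return $X$.
8. If $Y>\max_jP_j(X)$, go to Step 5.
9. If $Y\le g(X)$, return $X$. Otherwise go to Step 5.

By Theorem 3, a variate needs $\sum a/Z\le9$ trials on average. The expected number of evaluations in Step 9 is $\int(h-s)/Z\le\varepsilon$ per variate.

*Remark 3* To cover every density in Theorem 2(a), use only the hat test in Step 2 and omit Steps 4 and 7.

*Remark 4* Let $k<m$, and suppose Conditions 1 and 2 hold on a neighbourhood of $[0,1]$ where $g$ can be evaluated. Then we can start from a grid so fine that no node has to be moved, and no derivatives are needed at all. Theorem 1 also applies to $g=T\circ f$ for any increasing transformation $T$, provided the bounds stay within the range of $T$.

*Remark 5* For $m=2$ the search for a hat extends to the real line. Let $f$ be positive and integrable with $g\in C^1(\mathbb R)$. Assume that $W(\mathbb R)$ begins and ends with $-$, and that $k$ is its exact number of sign changes. Use grids of mesh $2^{-q}$ on $[-2^q,2^q]$. By the marker argument, for large $q$ the grid passes the hat test and its differences show $k$ sign changes. Lemma 1 and (1) then certify that $g$ is concave on both half-lines outside the grid. Since $f$ is integrable, the two end tangents eventually decrease outward, and they give an integrable hat for the tails.

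## 4 Examples

In these examples the density is restricted to a compact interval.

### 4.1 A Mixture of Two Normal Distributions

For a mixture of two normal densities with unit variance and means $\pm\mu$,

$$g''(x)=-1+\mu^2\operatorname{sech}^2(\mu x+b)$$

with a constant $b$. There can be two inflection points, so the one-inflection theorem of Botts et al (2013) does not apply to an arbitrary interval. However, the word of $g$ is a subsequence of $-+-$ and never contains $A=+-+$. By Theorem 1(a), the maximum of the two end tangents and the secant bounds $g$ on every interval and for all parameter values.

### 4.2 Sums of Powers and Laplace Transforms

On a compact subinterval of $(0,\infty)$ let

$$g(x)=a_0\log x+\sum_{i=1}^ra_ix^{\alpha_i}$$

with arbitrary real coefficients and exponents. This includes the generalized inverse Gaussian distribution. Such a $g$ can have $r$ inflection points in any positions. Every derivative is a combination of at most $r+1$ powers, so by Descartes' rule it has at most $r$ sign changes. We may therefore take $k=r$ and any $m\ge2$ with $m>r$.

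An infinite-dimensional family is given by

$$g(x)=Q(x)+\int e^{xt}\nu(t)\,dt,$$

where $Q$ is a polynomial and $\nu$ is integrable, has compact support, and changes sign at most $r$ times. A Laplace transform has no more sign changes than the function transformed (Karlin 1968). For $m>\deg Q$, the derivative $g^{(m)}$ is the transform of $t^m\nu(t)$. So $k=r+1$ is valid for all these $m$.

In both families $k$ does not grow with $m$, and we can use the polynomial dependence on $m$ in Theorem 3. For a fixed $g$, Cauchy's estimates give (5) with $\Lambda=O(m)$. For large $N$ take $m=\lceil\log N\rceil$ and $\varepsilon=1/N$. Then $N$ exact independent variates need only $(\log N)^{O(1)}$ expected evaluations in total, including the setup and the end point derivatives.

### 4.3 Analytic Log-densities

Suppose the Taylor series of $g$ at the midpoint of the domain represents $g$ and has a radius of convergence greater than twice the length of the domain. This covers all entire log-densities. Then $g\in\mathcal F(m,m-1)$ for infinitely many $m$. Results of this kind go back to Pólya (1943), and the argument is short.

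Scale the domain to $[-1,1]$, write $g(z)=\sum a_nz^n$, and choose $R>4$ below the radius of convergence. We may assume that $g$ is not a polynomial. Since $|a_n|R^n\to0$, there are infinitely many $m$ with $a_m\ne0$ and $|a_n|R^n\le|a_m|R^m$ for all $n\ge m$. For these $m$ and $|z|=R/2$,

$$|g^{(m)}(z)|\le m!\,|a_m|\,(1-|z|/R)^{-(m+1)}=2^{m+1}|g^{(m)}(0)|.$$

By Jensen's formula, $g^{(m)}$ has at most $(m+1)\log2/\log(R/2)$ zeros in $[-1,1]$. This is less than $m$ when $m$ is large. For such a density one suitable integer replaces the starting intervals, although the user still has to supply it.

## 5 Conclusions

The rule of one inflection point per interval is the case $m=2$ of the condition $k<m$. For positive densities on a compact interval, this condition marks exactly when a count of sign changes permits exact sampling from the whole class. Beyond it, the hat test finds starting intervals for every density that a sound generator can sample at all. For fixed $m$, $k<m$ and small $\varepsilon$, the setup has the optimal worst-case order among constructions of a hat and a squeeze.

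We have not treated poles or zeros of the density, or unbounded domains for $m\ge3$. The exponent of $m$ in Theorem 3 has not been optimized, and the behaviour of the algorithm in floating point arithmetic remains to be studied.

## References

Achdou J, Lam JC, Carpentier A, Blanchard G (2018) A minimax near-optimal algorithm for adaptive rejection sampling. arXiv:1810.09390

Birman MS, Solomjak MZ (1967) Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. Mathematics of the USSR-Sbornik 2:295–317

de Boor C (2005) Divided differences. Surveys in Approximation Theory 1:46–69

Botts C (2010) A modified adaptive accept-reject algorithm for univariate densities with bounded support. Journal of Statistical Computation and Simulation

Botts C, Hörmann W, Leydold J (2013) Transformed density rejection with inflection points. Statistics and Computing 23:251–260. Also Research Report 110, Institute for Statistics and Mathematics, WU Vienna, 2011

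Bullen PS (1971) A criterion for $n$-convexity. Pacific Journal of Mathematics 36:81–98

Chewi S, Gerber P, Lu C, Le Gouic T, Rigollet P (2021) Rejection sampling from shape-constrained distributions in sublinear time. arXiv:2105.14166

Devroye L (1984) A simple algorithm for generating random variates with a log-concave density. Computing 33:247–257

Devroye L (2026) The acceptance-complement method revisited. arXiv:2607.21275

Evans M, Swartz T (1998) Random variable generation using concavity properties of transformed densities. Journal of Computational and Graphical Statistics 7:514–528

Evans M, Swartz T (2000) Approximating Integrals via Monte Carlo and Deterministic Methods. Oxford University Press

Gilks WR (1992) Derivative-free adaptive rejection sampling for Gibbs sampling. In: Bayesian Statistics 4, Oxford University Press

Gilks WR, Wild P (1992) Adaptive rejection sampling for Gibbs sampling. Applied Statistics 41:337–348

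Görür D, Teh YW (2011) Concave-convex adaptive rejection sampling. Journal of Computational and Graphical Statistics 20:670–691

Harten A, Engquist B, Osher S, Chakravarthy SR (1987) Uniformly high order accurate essentially non-oscillatory schemes, III. Journal of Computational Physics 71:231–303

Hörmann W (1995) A rejection technique for sampling from T-concave distributions. ACM Transactions on Mathematical Software 21:182–193

Karlin S (1968) Total Positivity, Vol. I. Stanford University Press

Lane JM, Riesenfeld RF (1983) A geometric proof for the variation diminishing property of B-spline approximation. Journal of Approximation Theory 37:1–4

Leydold J, Botts C, Hörmann W (2023) Tinflex: A universal non-uniform random number generator. R package, version 2.4

Leydold J, Janka E, Hörmann W (2002) Variants of transformed density rejection and correlation induction. In: Monte Carlo and Quasi-Monte Carlo Methods 2000, Springer, pp 345–356

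Pólya G (1943) On the zeros of the derivatives of a function and its analytic character. Bulletin of the American Mathematical Society 49:178–191

Popoviciu T (1944) Les fonctions convexes. Hermann, Paris
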